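# A Characterization of the Shapley Values Compatible with Formal Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley values are known to disagree with logic-based explanations: a feature that occurs in no abductive explanation can receive the largest Shapley value. Such examples leave open what the explanations of a prediction do imply about its Shapley values. This paper settles that question for two-class classifiers on boolean features under the uniform distribution. For any prescribed set of explanations on $m$ features, it determines exactly which vectors of $m$ Shapley values can occur, when the classifier may use any number of additional irrelevant features.

The outcome is governed by the optimum $\tau$ of the linear relaxation of the smallest abductive explanation problem. If $\tau\le2$, some relevant feature always has a Shapley value that supports the prediction. If $\tau>2$, every rational vector occurs up to a positive factor, including the zero vector. For fixed explanations and $n$ features in total, the worst-case ratio between the largest irrelevant and the largest relevant absolute Shapley value tends to $\tau/(2-\tau)$ if $\tau<2$, has order $\sqrt n$ or $\sqrt{n\log n}$ if $\tau=2$, and is eventually infinite if $\tau>2$.

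## 1 Introduction

A prediction can be explained by scoring the features, most often with Shapley values [10, 13]. It can also be explained by listing the irreducible sets of features that suffice for it, called abductive explanations [8]. A feature is relevant if it belongs to one of those sets.

Huang and Marques-Silva [4, 5] showed that the two approaches can conflict. Irrelevant features can have non-zero Shapley values, relevant features can have zero values, and an irrelevant feature can be ranked first. They conclude that the expected relationship between the two approaches does not hold.

However, in each of these constructions the explanations are a by-product of the classifier chosen. It remains possible that some sets of explanations protect against the conflicts, while others permit worse ones. This paper therefore reverses the order of choice. *If all the explanations of a prediction are given, what can its Shapley values be?*

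We give an exact answer for two-class classifiers on uniformly distributed boolean features, with no limit on the number of irrelevant features. Up to scaling and boundary cases, the possible vectors are the rational non-negative combinations of the $\pm1$ indicator vectors of the weak contrastive explanations. These combinations fill the whole space exactly when the explanations have fractional size greater than two. At or below that threshold, the two approaches are provably related. Above it, the explanations restrict neither the signs, nor the ranking, nor the zeros of the Shapley values on a prescribed set of features.

**Organization.** Section 2 fixes the notation and reviews related work. Section 3 formalizes the question and gives examples. Section 4 states the results, with the idea of each proof. Section 5 concludes, and Appendix A contains the complete proofs.

## 2 Preliminaries

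**Classifiers.** A classifier is a non-constant function $\kappa:\{0,1\}^n\to\{0,1\}$, with features $\mathcal F=\{1,\dots,n\}$. An explanation problem consists of a classifier and an instance $(\mathbf v,c)$, where $c=\kappa(\mathbf v)$.

For a vector $\lambda$ and a set $T$, we write $\lambda(T)=\sum_{i\in T}\lambda_i$. The positive and negative parts of $\lambda$ are $\lambda^+$ and $\lambda^-$, and $\mathbf 1_T$ is the indicator vector of $T$. A rational number is *dyadic* if its denominator is a power of two.

**Shapley values for explainability.** Let $\phi(X)$ be the average of $\kappa$ over the points that agree with $\mathbf v$ on $X$. Then
$$\mathsf{Sv}(i)=\sum_{X\subseteq\mathcal F\setminus\{i\}}\frac{|X|!\,(n-|X|-1)!}{n!}\bigl(\phi(X\cup\{i\})-\phi(X)\bigr).$$
We work with $s_i=(2c-1)\,\mathsf{Sv}(i)$, which is positive when the value supports the predicted class. Note that $|s_i|=|\mathsf{Sv}(i)|$.

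**Logic-based explanations.** An abductive explanation (AXp) is a minimal set of features whose values in $\mathbf v$ force the prediction $c$. A weak contrastive explanation is a set of features within which some change of values alters the prediction. A minimal one is a contrastive explanation (CXp).

The AXp's are the minimal hitting sets of the CXp's, and conversely [7]. Prescribing either family thus prescribes both. A feature is *relevant* if it occurs in some AXp, or equivalently in some CXp. It is *necessary* if it occurs in every AXp, or equivalently if it is a CXp by itself.

**Related work.** The issues of Section 3 were found by enumeration in [4], and were shown to occur for arbitrarily many features in [5]. Later work covers multi-valued classifiers and regression [6, 9]. In those settings the only relevant feature can have value zero, so the guarantees below need the restriction to two classes.

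The closest positive results are due to Arenas, Rodriguez-Reveco and Schild [1]. They bound the absolute Shapley value of an irrelevant feature for decision trees and majority-vote ensembles, using the size of one AXp. Those bounds concern one feature at a time. The results below use all the explanations, compare irrelevant with relevant features, and determine the joint range of the values.

The proofs borrow four ideas:

- Owen's diagonal formula for the Shapley value [11].
- The rounding of Bernstein coefficients, due to Kantorovich (see [2]).
- The realization of integer polynomials by coin flips (see [14]).
- The cancellation from [5] that gives value zero to a feature selecting between two copies of a function.

## 3 Relating Shapley Values with Sets of Explanations

**Prescribed explanations.** Fix $M=\{1,\dots,m\}$ and a non-empty family $\mathcal C$ of non-empty subsets of $M$, none of which contains another. Let $R=\bigcup\mathcal C$, and let $\mathcal U$ be the family of subsets of $M$ that contain a member of $\mathcal C$.

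A *$\mathcal C$-problem* is an explanation problem, on any number $n\ge m$ of features, whose set of CXp's is exactly $\mathcal C$. Its relevant features are those of $R$, and $M$ may contain irrelevant features too. Its *profile* is $s=(s_1,\dots,s_m)$.

The features outside $M$ are called *auxiliary*, and they are always irrelevant. The problem is *clean* if they all have Shapley value zero, so that both kinds of explanation ignore them.

**Fractional explanations.** A *fractional AXp* is a vector $w\in\mathbb R^m_{\ge0}$ with $w(Y)\ge1$ for all $Y\in\mathcal C$. Let $\tau$ be the minimum of $w(M)$ over such vectors. This is the fractional hitting set number of $\mathcal C$.

An optimal $w$ vanishes outside $R$. The number $\tau$ is at least 1 and at most the size of any AXp, and it equals 1 exactly when some AXp is a singleton. For decision trees the CXp's can be listed in polynomial time [3], so $\tau$ is computable in polynomial time.

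**Issues with Shapley values.** We consider the five issues of [5], and a stronger one.

- **I1.** An irrelevant feature has a non-zero value.
- **I2.** An irrelevant feature exceeds a relevant one in absolute value.
- **I3.** A relevant feature has value zero.
- **I4.** Both I1 and I3 hold.
- **I5.** An irrelevant feature exceeds all other features in absolute value.
- **I\*.** Every relevant feature has value zero.

**Examples.** Table 1 revisits the four running examples of [5].

| Function | CXp's | $\tau$ | $(s_1,\dots,s_n)$ |
|---|---|---|---|
| $\kappa_{I1}$ | $\{1\}$ | 1 | $(0.417,\ 0.042,\ -0.083)$ |
| $\kappa_{I3}$ | $\{2\},\{1,3\}$ | 2 | $(0.125,\ 0.375,\ 0)$ |
| $\kappa_{I4}$ | $\{2\},\{1,4\}$ | 2 | $(0.125,\ 0.333,\ -0.083,\ 0)$ |
| $\kappa_{I5}$ | $\{1\},\{2\},\{3\}$ | 3 | $(0.12,\ 0.12,\ 0.12,\ -0.17)$ |

*Table 1: The examples of [5], at the instances used there.*

**Example 1.** By the results below, no classifier with the explanations of $\kappa_{I1}$ exhibits any issue other than I1. The explanations of $\kappa_{I3}$ and $\kappa_{I4}$ permit I1 to I5, but not I\*. Those of $\kappa_{I5}$ permit all six issues.

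**Example 2.** Let $\mathcal C$ consist of the $k$-subsets of $2k-1$ features, as for a unanimous majority vote. Every AXp has $k$ features, yet $\tau=2-1/k$. Long explanations can therefore lie below the threshold.

## 4 Characterizing the Compatible Shapley Values

For $T\in\mathcal U$, define
$$g_T(p)=p^{|T|-1}(1-p)^{m-|T|-1}\,(\mathbf 1_T-p\,\mathbf 1_M).$$
Its coordinates are integer polynomials of degree less than $m$.

A continuous function $u:[0,\frac12]\to[0,1]$ is *mixed* if $0<u<1$ on $(0,\frac12)$. A family $(u_T)_{T\in\mathcal U}$ is *admissible* if each $u_T$ is identically 0, identically 1, or mixed, and no $u_Y$ with $Y\in\mathcal C$ is identically 0. Let $n_1$ count the members that are identically 1, and let $n_*$ count the mixed members.

**Proposition 1.**

1. A vector $s$ is the profile of a $\mathcal C$-problem if and only if it is rational and, for some admissible family,
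$$s=\sum_{T\in\mathcal U}\int_0^{1/2}u_T(p)\,g_T(p)\,dp.\tag{1}$$
2. It is the profile of a clean $\mathcal C$-problem if and only if, in addition, $s(M)$ is dyadic and the family can be chosen with $n_*=0$ or $n_1<2^m s(M)<n_1+n_*$.

*Proof idea.* Flip the features in $T$, and flip each auxiliary feature with probability $p$. Taking $u_T(p)$ to be the probability that the prediction changes gives (1). For the converse, an $\ell$-adic argument shows that boolean functions reproduce finitely many rational moments of a mixed function *exactly*. Selecting among shifted copies of the resulting classifier then cancels the auxiliary values. ∎

Up to scale, the description becomes polyhedral. Let $\chi_T\in\{-1,1\}^m$ equal $+1$ exactly on $T$, and let $K$ be the convex cone generated by $\{\chi_T:T\in\mathcal U\}$.

**Proposition 2.**

1. Every profile lies in $K$.
2. If $a$ is a rational point in the relative interior of $K$, then $\varepsilon a$ is a profile for all sufficiently small rational $\varepsilon>0$. The problem can be taken clean when $\varepsilon a(M)$ is also positive and dyadic.
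3. The inequality $\lambda\cdot s\ge0$ holds for all profiles if and only if $\lambda^+(Y)\ge\frac12\|\lambda\|_1$ for every $Y\in\mathcal C$.

*Proof idea.* Each $g_T(p)$ lies in $K$, and $g_T(\frac12)$ is a positive multiple of $\chi_T$. The last item is the dual description of $K$. ∎

**Proposition 3.**

1. Suppose $\tau\le2$, and let $w$ be an optimal fractional AXp. Every $\mathcal C$-problem satisfies $w\cdot s>0$. It also satisfies $(2-\tau)|s_j|\le w\cdot s$ for every irrelevant feature $j$.
2. Suppose $\tau>2$. Then every rational vector in $\mathbb R^m$ has a positive multiple that is a profile. If its coordinates have positive sum, the problem can be taken clean.

*Proof idea.* A non-zero $\lambda$ satisfying Proposition 2(3) rescales to a fractional AXp of size at most two. ∎

For instance, when $\tau>2$ there is a $\mathcal C$-problem in which exactly one feature has a non-zero Shapley value, and that feature is irrelevant.

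The next result measures how far irrelevant features can outscore relevant ones. For $n>m$, let $\rho_n$ be the maximum of
$$\max_{j\notin R}|s_j|\ \Big/\ \max_{i\in R}|s_i|$$
over all $\mathcal C$-problems with $n$ features. The ratio is $\infty$ if its denominator is zero.

**Proposition 4.** Fix $\mathcal C$, and let $n\to\infty$.

1. If $\tau<2$, then $\rho_n\le\tau/(2-\tau)$ and $\rho_n\to\tau/(2-\tau)$.
2. If $\tau=2$, then $\rho_n=\Theta(\sqrt n)$ when there is a necessary feature, and $\rho_n=\Theta(\sqrt{n\log n})$ otherwise. The constants may depend on $\mathcal C$.
3. If $\tau>2$, then $\rho_n=\infty$ for all large $n$.

*Proof idea.* Linear programming duality gives a random member of $\mathcal U$ that contains each relevant feature with probability $1/\tau$. It yields the extremal direction in $K$. At $\tau=2$, the cancellation in that direction is limited by the contribution of the smallest CXp. ∎

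We say that $\mathcal C$ *permits* an issue if some $\mathcal C$-problem exhibits it.

**Proposition 5.** Every $\mathcal C$ permits I1. Each of I2, I3 and I4 is permitted if and only if some AXp has at least two features. I5 is permitted if and only if every AXp has at least two features. I\* is permitted if and only if $\tau>2$.

*Proof idea.* Proposition 3 excludes the forbidden cases. Suitable points of $K$ realize the others. ∎

**Example 3.** With the explanations of $\kappa_{I5}$, issue I\* occurs, but it requires at least 42 features (see Appendix A). It is thus far beyond the reach of exhaustive enumeration.

The threshold two is the reciprocal of the probability that a feature differs from its value in $\mathbf v$. The dichotomy extends to other product distributions accordingly.

**Proposition 6.** Let the features be independent, and let $\phi$ be the conditional expectation of $\kappa$. Suppose $\Pr[x_i\ne v_i]=\pi_i\in(0,1)\cap\mathbb Q$ for $i\in M$, and let the auxiliary features be uniform. Let $\tau_\pi$ be the minimum of $\pi\cdot w$ over fractional AXp's.

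1. If $\tau_\pi\le1$, every $\mathcal C$-problem has a relevant feature with $s_i>0$.
2. If $\tau_\pi>1$, every rational vector in some neighbourhood of $0$ is a profile.

*Proof idea.* Only the polynomials $g_T$ change. ∎

## 5 Conclusions

For two-class boolean classifiers under the uniform distribution, formal explanations constrain the direction of a profile exactly when their fractional size is at most two. In that range, Shapley values satisfy guarantees that hold for every classifier with those explanations. Beyond it, every rational direction occurs.

These are worst-case results, and the construction behind Proposition 1 gives no useful bound on the number of auxiliary features. Determining that number, and the profiles attainable by small decision trees, remains open.

## A Detailed Proofs

**Flip families.** Describe an explanation problem by the family $H$ of sets $S\subseteq\mathcal F$ such that flipping exactly the features of $S$ changes the prediction. The CXp's are the minimal members of $H$. Hence $H$ describes a $\mathcal C$-problem if and only if $\mathcal C\subseteq H$ and $S\cap M\in\mathcal U$ for all $S\in H$. We call such an $H$ a *$\mathcal C$-family*.

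For any family $H$, put
$$h(p_1,\dots,p_n)=\sum_{S\in H}\prod_{i\in S}p_i\prod_{i\notin S}(1-p_i),\qquad q_H(p)=h(p,\dots,p).$$
Adding an unused feature does not change these polynomials.

Let $z^X$ be $0$ on $X$ and $\frac12$ elsewhere. Then $\phi(X)=c+(1-2c)h(z^X)$, and so for $i\notin X$,
$$(2c-1)\bigl(\phi(X\cup\{i\})-\phi(X)\bigr)=\tfrac12\,\partial_ih(z^X).$$
The Shapley weight of $X$ equals $\int_0^1(1-t)^{|X|}t^{n-1-|X|}dt$. Since $\partial_ih$ is multilinear, summing over $X$ gives Owen's formula:
$$s_i=\int_0^{1/2}\partial_ih(p,\dots,p)\,dp,\qquad\sum_{i=1}^ns_i=q_H(\tfrac12)>0.\tag{2}$$

For a $\mathcal C$-family and $T\in\mathcal U$, let $q_T$ be the polynomial of the family $\{S\subseteq\mathcal F\setminus M:T\cup S\in H\}$ on the auxiliary features. Grouping the members of $H$ by their intersection with $M$ gives
$$s=\sum_{T\in\mathcal U}\int_0^{1/2}q_T\,g_T\,dp,\qquad\sum_{i=1}^ns_i=2^{-m}\sum_{T\in\mathcal U}q_T(\tfrac12).\tag{3}$$

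**Exact moments.** The *first $r$ moments* of $u$ are the numbers $\int_0^{1/2}u(p)p^j\,dp$ for $0\le j<r$.

Fix $r$ continuous functions supported in $[\frac18,\frac38]$ whose moment vectors are linearly independent. A mixed function is bounded away from 0 and 1 on that interval. Adding a small combination of these functions therefore keeps it mixed, and produces any sufficiently small change of its moments. We call this a *moment correction*.

**Lemma 1.** Let $u$ be mixed with rational first $r$ moments, and let $\beta\in(0,1)$ be dyadic. There is a family $G$ on a finite set of features such that $\emptyset\in G$, $q_G(\frac12)=\beta$, and $q_G$ has the same first $r$ moments as $u$.

*Proof.* Write $t=p(1-p)$.

*Step 1: a rational polynomial.* Choose a continuous function $e$ on $[0,1]$ with $0<e<1$ on $(0,1)$. Require it to equal $1-t$ near $0$ and near $1$, to equal $\beta$ at $\frac12$, and to equal $u$ on $[\delta,\frac12-\delta]$. Its moments differ from those of $u$ by at most $2\delta$. For small $\delta$, a moment correction makes them equal.

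We can write $e=1-t+t^2f$ with $f$ continuous. Then
$$e>0\quad\text{and}\quad tf<1\qquad\text{on }[0,1].\tag{4}$$
These inequalities are open conditions on $f$ in the uniform norm. The moments and the value at $\frac12$ impose finitely many continuous affine conditions on $f$.

By the Weierstrass theorem, a real polynomial $f$ satisfies all of them: approximate $f$, then correct the affine conditions within a fixed finite-dimensional space of polynomials. Those conditions are rational linear equations in the coefficients, so we may take $f\in\mathbb Q[p]$. By (4), there is $\eta>0$ with $e\ge\eta$ and $1-e\ge\eta t$ on $[0,1]$.

*Step 2: arithmetic.* For $q\in\mathbb Q[p]$, let $\Lambda(q)\in\mathbb Q^{2r}$ list the integrals $\int_0^aq(p)p^j\,dp$ for $a\in\{\frac12,1\}$ and $0\le j<r$. Let $\omega=t^2(1-2p)$. We claim that
$$\Lambda(\omega\,\mathbb Z[p])=\mathbb Q^{2r}.\tag{5}$$

Suppose not. The quotient is then a non-zero divisible abelian group, so it maps onto $\mathbb Q_\ell/\mathbb Z_\ell$ for some prime $\ell$. Here $\mathbb Q_\ell$ and $\mathbb Z_\ell$ are the $\ell$-adic numbers and integers. Every homomorphism $\mathbb Q\to\mathbb Q_\ell/\mathbb Z_\ell$ is multiplication by an element of $\mathbb Q_\ell$. Hence some non-zero $\alpha\in\mathbb Q_\ell^{2r}$ satisfies $\alpha\cdot\Lambda(\omega p^k)\in\mathbb Z_\ell$ for all $k\ge0$.

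Put $A=\omega\sum_j\alpha_{1/2,j}\,p^j$ and $B=\omega\sum_j\alpha_{1,j}\,p^j$. These polynomials are not both zero, and their coefficients satisfy
$$z_k:=\sum_i\frac{2^{-(k+i+1)}A_i+B_i}{k+i+1}\in\mathbb Z_\ell\qquad(k\ge0).$$
Fix an index $i$, take $L=\ell^\nu$ or $L=2\ell^\nu$, and let $\nu\to\infty$. In $\mathbb Q_\ell$ we have $L\to0$, and $L/(L+d)\to0$ for each fixed integer $d\ne0$. Therefore
$$L\,z_{L-i-1}=2^{-L}\bigl(A_i+o(1)\bigr)+B_i+o(1)\longrightarrow0.$$

- If $\ell=2$, then $|2^{-L}|_2\to\infty$, which forces $A_i=0$ for every $i$. With $A=0$ the first term is absent, and the same limit gives $B=0$.
- If $\ell$ is odd, then $2$ is a unit. Subtracting the limits for $L=P$ and $L=2P$, where $P=\ell^\nu$, gives $2^{-2P}(2^P-1)A_i\to0$. Since $2^P-1\equiv1\pmod\ell$, we get $A_i=0$, and then $B_i=0$.

Both cases are contradictions, which proves (5).

*Step 3: an integer polynomial.* The value of $t^2f$ at $\frac12$ is the dyadic number $\beta-\frac34$, so some element of $t^2\mathbb Z[p]$ has the same value there. By (5), we can add an element of $\omega\mathbb Z[p]$ to obtain $q_0\in t^2\mathbb Z[p]$ such that $d=t^2f-q_0$ satisfies $d(\frac12)=0$ and $\Lambda(d)=0$.

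Let
$$E(p)=\int_0^p\frac{(p-x)^{r-1}}{(r-1)!}\,d(x)\,dx,$$
so that $E^{(r)}=d$. As $\Lambda(d)=0$, the derivatives of $E$ of order less than $r$ vanish at $0$, $\frac12$ and $1$. Moreover, $\omega$ divides $d$. Hence $E=(1-2p)^{r+1}g$, where $g\in\mathbb Q[p]$ is divisible by $t^{r+2}$.

For large $N$, expand
$$g=\sum_{k=r+2}^{N-r-2}\gamma_k\,p^k(1-p)^{N-k},$$
and round each $\gamma_k$ to an integer, obtaining $g_N\in\mathbb Z[p]$. In the Bernstein basis $\binom Nkp^k(1-p)^{N-k}$, the coefficients of $g_N-g$ are $O(N^{-r-2})$. Each differentiation multiplies the largest absolute Bernstein coefficient by at most $2N$. So $g_N-g$ and its first $r+1$ derivatives are $O(1/N)$ on $[0,1]$.

Define
$$\Delta=\bigl((1-2p)^{r+1}(g_N-g)\bigr)^{(r)},\qquad q=e+\Delta=1-t+q_0+\bigl((1-2p)^{r+1}g_N\bigr)^{(r)}.$$
Then $q\in\mathbb Z[p]$. The polynomial $\Delta$ vanishes at $0$, $\frac12$ and $1$, and its first $r$ moments vanish by integration by parts. Thus $q$ has the required moments, $q(\frac12)=\beta$ and $q(0)=1$.

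Since $\Delta'=O(1/N)$ and $\Delta(0)=\Delta(1)=0$, we have $|\Delta|=O(t/N)$. For large $N$, it follows that $0<q<1$ on $(0,1)$.

*Step 4: a boolean function.* This step is standard (see [14]). By Pólya's theorem [12], a polynomial that is positive on $[0,1]$ has positive coefficients in the basis $p^k(1-p)^{N'-k}$ for all large $N'$. Apply this to $q$ and $1-q$, after dividing out their factors $p$ and $1-p$. We obtain
$$q=\sum_kb_k\,p^k(1-p)^{N'-k},\qquad0\le b_k\le\binom{N'}k.$$
The $b_k$ are integers because $q\in\mathbb Z[p]$, and $b_0=q(0)=1$. Let $G$ contain $b_k$ sets of size $k$, for each $k$. ∎

**Lemma 2.** Let $H'$ and $H''$ be $\mathcal C$-families on the same $n$ features with $q_{H'}=q_{H''}$. Let $s',s''\in\mathbb Q^n$ be their full vectors of values, and let $\theta\in(0,1)$ be rational. There is a $\mathcal C$-family $H$ on more features such that $q_H=q_{H'}$, the old features have values $\theta s'+(1-\theta)s''$, and the new features have value zero.

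*Proof.* Apply Lemma 1 with $u\equiv\theta$ and $r=n$, obtaining a family $G$ on new features. Let $\gamma$ be its multilinear polynomial. Use $H'$ when the set of flipped new features belongs to $G$, and $H''$ otherwise. The result is a $\mathcal C$-family, with
$$h=\gamma h'+(1-\gamma)h''.$$
In particular $q_H=q_{H'}$.

For a new feature $j$, the derivative $\partial_jh=(\partial_j\gamma)(h'-h'')$ vanishes on the diagonal, so $s_j=0$ by (2). For an old feature $i$, on the diagonal,
$$\partial_ih=q_G\,\partial_ih'+(1-q_G)\,\partial_ih''.$$
Both derivatives on the right have degree less than $n$. Replacing $q_G$ by $\theta$ therefore leaves the integral in (2) unchanged. ∎

**Proof of Proposition 1.** *Necessity.* Each $q_T$ is identically 0, is identically 1, or lies strictly between 0 and 1 on $(0,1)$. For $Y\in\mathcal C$ we have $q_Y(0)=1$. So $(q_T)$ is admissible, and (3) gives (1) and the rationality of $s$. For a clean problem, (3) also gives $2^ms(M)=\sum_Tq_T(\frac12)$. This implies the conditions of item 2.

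*Sufficiency of item 1.* The right side of (1) is an affine function, with rational coefficients, of the first $m$ moments of the mixed members. Since $s$ is rational, the rational solutions of (1) in these moments are dense among the real ones. After moment corrections, we may thus assume that all these moments are rational.

For each mixed $u_T$, choose any dyadic $\beta_T\in(0,1)$, and let $G_T$ be given by Lemma 1 with $r=m$. Place all the $G_T$ on one set of auxiliary features, adding unused features as needed. Let $G_T$ be empty if $u_T\equiv0$, and let it contain all subsets if $u_T\equiv1$. Then
$$H=\{T\cup S:T\in\mathcal U,\ S\in G_T\}$$
is a $\mathcal C$-family, because $\emptyset\in G_Y$ for $Y\in\mathcal C$. By (3), its profile is $s$.

*Sufficiency of item 2.* If $n_*=0$, no auxiliary features are needed. Otherwise $2^ms(M)-n_1$ is a dyadic number in $(0,n_*)$, and we choose the $\beta_T$ to have this sum. By (3), the values of the auxiliary features then sum to zero.

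Consider the images of $H$ under all cyclic shifts of the auxiliary features. They are $\mathcal C$-families with the same polynomial $q_H$ and the same profile. The average of their full vectors of values is zero on every auxiliary feature. Repeated use of Lemma 2, with $\theta=\frac12,\frac23,\dots$ and with unused features added to align the families, realizes this average. The resulting problem is clean. ∎

**Proof of Proposition 2.** We have
$$\mathbf 1_T-p\mathbf 1_M=\tfrac12\chi_T+(\tfrac12-p)\chi_M,$$
and $M\in\mathcal U$. So $g_T(p)\in K$ for $0\le p\le\frac12$, and item 1 follows from (3).

Let $Z$ be the set of vectors (1) in which all members are mixed. It is convex, it lies in $K$, and $\varepsilon Z\subseteq Z$ for $0<\varepsilon\le1$. Concentrate one $u_T$ near $p=\frac12$ and make the other members much smaller. This shows that $\chi_T$ is in the closure of the convex set $\bigcup_{\rho>0}\rho Z$. That set therefore has closure $K$, and so it contains the relative interior of $K$.

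Hence $\varepsilon a\in Z$ for all small $\varepsilon>0$. Item 2 now follows from Proposition 1, with $n_1=0$ and $n_*=|\mathcal U|$.

Rational points of the relative interior are dense in $K$, because $K$ has rational generators. By items 1 and 2, the inequality $\lambda\cdot s\ge0$ holds for all profiles if and only if $\lambda\cdot\chi_T\ge0$ for all $T\in\mathcal U$. Item 3 follows because, for $Y\in\mathcal C$,
$$\min_{Y\subseteq T\subseteq M}\lambda\cdot\chi_T=\lambda(Y)-\sum_{i\in M\setminus Y}|\lambda_i|=2\lambda^+(Y)-\|\lambda\|_1.\qquad∎$$

**Proof of Proposition 3.** Suppose $\tau\le2$. For $T\in\mathcal U$ and $0<p<\frac12$, the number $w\cdot g_T(p)$ is a positive multiple of $w(T)-p\tau\ge1-2p>0$. Since $q_Y>0$ on $(0,1)$ for $Y\in\mathcal C$, equation (3) gives $w\cdot s>0$.

For an irrelevant feature $j$, enlarge $M$ if necessary so that $j\in M$. The vectors $\lambda=w\pm(2-\tau)\mathbf 1_{\{j\}}$ satisfy $\|\lambda\|_1=2$ and $\lambda^+(Y)\ge1$ for all $Y\in\mathcal C$. Proposition 2(3) gives $(2-\tau)|s_j|\le w\cdot s$.

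If $K\ne\mathbb R^m$, some $\lambda\ne0$ is non-negative on $K$. By Proposition 2(3), the vector $2\lambda^+/\|\lambda\|_1$ is then a fractional AXp of size at most 2. So $\tau>2$ implies $K=\mathbb R^m$, and Proposition 2(2) applies to every rational vector. ∎

**Proof of Proposition 4.** Adding unused features shows that $\rho_n$ is non-decreasing. We may take $M=R\cup\{j\}$ with $j\notin R$. Item 3 follows from Proposition 3(2), applied to the zero vector.

By linear programming duality, some rational probability distribution on $\mathcal C$ contains each feature with probability at most $1/\tau$. Enlarge the random set to raise these probabilities to exactly $1/\tau$ on $R$, and always add $j$. This gives a rational distribution $(y_T)$ on $\mathcal U$. The vector $a=\sum_Ty_T\chi_T\in K$ satisfies
$$a_i=2/\tau-1\quad(i\in R),\qquad a_j=1.\tag{6}$$

*Item 1.* The upper bound follows from Proposition 3(1) and $w\cdot s\le\tau\max_{i\in R}|s_i|$. For the limit, approximate $a$ by rational points in the relative interior of $K$ and apply Proposition 2(2).

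*Item 2: estimates.* Put $c_\ell=\int_0^{1/2}p^{\ell-1}(1-p)^{n-\ell}dp$. By (2), a set $S\in H$ of size $\ell$ contributes $c_\ell$ to $s_i$ if $i\in S$, and $-c_{\ell+1}$ otherwise. The numbers $\delta_\ell=1-c_{\ell+1}/c_\ell$ are positive. They are non-increasing in $\ell$, by the Cauchy–Schwarz inequality.

Let $\ell=n/2+d$ with $\sqrt n\le d\le n/4$. Substituting $p=(1-z)/2$ gives
$$c_\ell=2^{-n}\int_0^1\psi\,dz,\qquad c_\ell-c_{\ell+1}=2^{-n}\int_0^1\frac{2z}{1+z}\,\psi\,dz,$$
where $\psi=(1-z)^{2d-1}(1-z^2)^{n-\ell}$. We have $\psi\le e^{-dz}$ on $[0,1]$, and $\psi$ is bounded below by a positive constant on $[0,1/d]$. Therefore
$$c_\ell=\Theta(2^{-n}/d),\qquad\delta_\ell=\Theta(1/d).\tag{7}$$

Let $k$ be the size of a smallest CXp, so that $k=1$ exactly when there is a necessary feature. Comparison with the beta integral gives $c_k=\Theta(n^{-k})$ and $c_{k+1}=\Theta(n^{-k-1})$.

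*Item 2: upper bound.* Let $w$ be an optimal fractional AXp, extended by zeros. A set $S\in H$ of size $\ell$ contributes
$$w(S)c_\ell-(2-w(S))c_{\ell+1}\ge\delta_\ell c_\ell$$
to $w\cdot s$. It contributes at most $c_\ell$ in absolute value to the value of any feature. A smallest CXp alone shows that $w\cdot s=\Omega(n^{-k})$.

Take $D=\sqrt n$ if $k=1$, and $D=\sqrt{kn\ln n}$ otherwise. Split $H$ at size $L=\lceil n/2+D\rceil$. By Hoeffding's inequality, at most $2^ne^{-2D^2/n}$ sets are larger than $L$. By (7), every feature $i$ satisfies
$$|s_i|\le\frac{w\cdot s}{\delta_L}+2^ne^{-2D^2/n}c_L=O\!\left(D\,(w\cdot s)+\frac{e^{-2D^2/n}}{D}\right).$$
In both cases the last term is $O(Dn^{-k})$, and so it is $O(D\,(w\cdot s))$. Since $w\cdot s\le2\max_{i\in R}|s_i|$, we get $\rho_n=O(D)$.

*Item 2: lower bound.* Now take $D=\sqrt n$ if $k=1$, and $D=\frac1{10}\sqrt{n\ln n}$ otherwise. Consider the sizes $\ell\in[n/2+D,\,n/2+2D]$. For each $T\subseteq M$, the number of $\ell$-sets meeting $M$ in $T$ is $(2^{-m}+o(1))\binom n\ell$. We can therefore choose $N_\ell=\Theta\bigl(\binom n\ell\bigr)$ sets of size $\ell$, exactly $y_TN_\ell$ of which meet $M$ in $T$, for each $T\in\mathcal U$.

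Let $H$ consist of these sets and the members of $\mathcal C$. It is a $\mathcal C$-family. Put $A=\sum_\ell N_\ell c_\ell$. Each relevant feature lies in exactly half of the chosen sets of each size, and $j$ lies in all of them. By (7),
$$s_j=A+O(n^{-k}),\qquad|s_i|=O(A/D+n^{-k})\quad(i\in R).$$

Stirling's formula and (7) give $A=\Omega(n^{-1/2}e^{-8D^2/n})$. This is $\Omega(n^{-1/2})$ if $k=1$, and $\Omega(n^{-0.58})$ if $k\ge2$. In both cases $n^{-k}=O(A/D)$, and so $\rho_n=\Omega(D)$. ∎

**Proof of Proposition 5.** For the constructions, take $M=R\cup\{j\}$ with $j\notin R$. Rational points in the relative interior of $K$ that are close to $\chi_M$ have a non-zero coordinate $j$. So I1 is always permitted.

If $\{i\}$ is an AXp, then $\tau=1$ and $w=\mathbf 1_{\{i\}}$ is optimal. By Proposition 3(1), $s_i$ is positive and is at least the absolute value of every irrelevant feature. This excludes I5. If every AXp is a singleton, the same holds for every relevant feature, which also excludes I2, I3 and I4.

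Suppose some AXp has at least two features, and let $i$ be one of them. Some CXp avoids $i$, so $M\setminus\{i\}\in\mathcal U$. Take a rational point $b$ in the relative interior of $K$, and a large rational $\alpha$. The point
$$b+\alpha\chi_M+(\alpha+b_i)\chi_{M\setminus\{i\}}$$
is in the relative interior. Its coordinate $i$ is zero and its coordinate $j$ is positive. Proposition 2(2) yields I4, and hence I2 and I3.

Suppose no AXp is a singleton, so that $\tau>1$. If $\tau\le2$, the vector (6) has $0\le a_i<a_j$ for all $i\in R$. A nearby rational point of the relative interior has positive sum, and its coordinate $j$ is strictly the largest in absolute value. A clean problem realizing a multiple of it exhibits I5.

If $\tau>2$, a clean problem realizing a multiple of $\mathbf 1_{\{j\}}$ exhibits both I5 and I\*. Finally, Proposition 3(1) excludes I\* when $\tau\le2$. ∎

**Proof of Example 3.** Let $M=\{1,2,3\}$ and $\mathcal C=\{\{1\},\{2\},\{3\}\}$. Issue I\* is permitted because $\tau=3$.

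For $|T|\ge2$, the coordinates of $g_T$ have non-negative sum on $[0,\frac12]$. For $|T|=1$, their sum is $(1-p)(1-3p)$, and $(1-p)^{n-3}\le q_T\le1$. By (3),
$$\frac{s(M)}3\ge\int_0^1(1-p)^{n-2}(1-3p)\,dp+\int_{1/3}^{1/2}(1-p)(1-3p)\,dp=\frac{n-3}{n(n-1)}-\frac5{216}.$$
This is positive for $4\le n\le41$. For $n=3$, positivity follows from (2). ∎

**Proof of Proposition 6.** Set $\pi_i=\frac12$ for the auxiliary features. The derivation of (2) now gives $s_i=\pi_i\int_0^1\partial_ih(t\pi)\,dt$.

With $t=2p$, the first identity in (3) holds with each $g_T$ replaced by a vector $g_T^\pi$ of rational polynomials of degree less than $m$. For $0<t\le1$, this vector is a positive multiple of the vector with entries
$$1\quad(i\in T),\qquad-\frac{t\pi_i}{1-t\pi_i}\quad(i\notin T).$$
The proof of Proposition 1(1) applies unchanged, since it uses only the rationality and the degree of these polynomials.

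Suppose $\tau_\pi\le1$. Let $w$ be optimal, so that it vanishes outside $R$, and put $\lambda_i=(1-\pi_i)w_i$. For $T\in\mathcal U$ and $0<t<1$, the inner product of $\lambda$ with the vector above is at least
$$\lambda(T)-t\sum_{i\notin T}\pi_iw_i=(1-t)\lambda(T)+t\bigl(w(T)-\pi\cdot w\bigr)>0.$$
Hence $\lambda\cdot s>0$, which proves item 1.

For item 2, let $Z^\pi$ be the convex set of vectors obtained from families whose members are all mixed. Its rational points are profiles, so it suffices to show that $0$ is an interior point.

Otherwise, some $\lambda\ne0$ is non-negative on $Z^\pi$. Put $\xi_i=\lambda_i/(1-\pi_i)$. Concentrating $u_T$ near $t=1$, with the other members much smaller, gives $\xi(T)\ge\pi\cdot\xi$ for all $T\in\mathcal U$. Taking $T=Y\cup\{i:\xi_i<0\}$, we obtain for every $Y\in\mathcal C$
$$\xi^+(Y)\ge\pi\cdot\xi^++\sum_{i\in M}(1-\pi_i)\xi_i^-=:\gamma>0.$$
So $w=\xi^+/\gamma$ is a fractional AXp with $\pi\cdot w\le1$. This contradicts $\tau_\pi>1$. ∎
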